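# How Many Rollouts Does a Good Decision Need?

Claude

*Autonomous unpublished manuscript*

## Exact Policy Sampling from Counterfactual Generators

### Abstract

A counterfactual generator is usually turned into a policy by averaging its rollouts and tilting the logging policy toward the averages. The simulation noise passes through the tilt, so even a perfect generator gives a suboptimal policy. We show that this error can be removed entirely at finite expected cost.

For one decision among $K$ interventions at temperature $\beta$, we give a sampler whose output has exactly the Kullback–Leibler (KL) regularized optimal law $\pi^*$. Under an interior condition on the means, it spends $O\big(\beta^{-2}/(1+|\operatorname{logit}\pi^*(a)|)\big)$ rollouts on intervention $a$. A matching lower bound holds for each such intervention on each Bernoulli instance.

Our main result covers infinite-horizon decisions in a stochastic world model with discount $\gamma$ and an arbitrary state space. The optimal policy can again be sampled exactly. The worst-case number of generator calls is $\exp\big(\Theta(1/(\beta(1-\gamma)))\big)$ for general interventions. For $K$ interventions, small $\beta$ and $\gamma\ge1/2$, it is $K^{\Theta(\log(1/\beta)/(1-\gamma))}$. Neither bound involves an accuracy parameter. As a consequence, the optimal value can be estimated to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ calls. This rate is optimal, and improves on the $\tilde O(\varepsilon^{-4})$ rate of Grill et al. (2019).

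## 1 Introduction

Generators support decisions by simulating interventions before one is chosen. Kim et al. (2026) train a counterfactual generator for this purpose and bound the regret of the exponential tilt of its mean utility. That mean is available only through rollouts. Their algorithm therefore averages $L$ rollouts at each of $K$ candidates and applies a softmax. Passing from rollouts to decisions in this way raises three problems.

First, the softmax of noisy averages does not have the intended law. Suppose one intervention has utility $0.6$ and another has Bernoulli$(1/2)$ utility. With $L=8$ and $\beta\to0$, the worse one is chosen with probability $93/256$, although the generator is perfect. No fixed budget is exact, because with Bernoulli utilities its output probabilities are polynomials in the means.

Bandit methods allocate rollouts adaptively but remain approximate (Chen and Ghahramani, 2016; Baharav et al., 2024). Bernoulli factories achieve exactness with a random number of samples (Keane and O'Brien, 1994; Nacu and Peres, 2005). The closest result is the exponential Bernoulli race of Dughmi et al. (2021), which samples the tilt exactly with $O(K^2\beta^{-4}\log(K/\beta))$ rollouts. Recent work on finite candidate budgets (Kurennoy et al., 2026) and exact Gaussian tilting (Vence-Nogueira, 2026) takes the tilting score to be observable without noise.

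Second, a world model is used for sequences of decisions. The quantity to be tilted is then an infinite nesting of expectations and soft maxima. For arbitrary state spaces, SmoothCruiser estimates the regularized value with $\tilde O(\varepsilon^{-4})$ calls (Grill et al., 2019). Multilevel Monte Carlo gives polynomial rates for general intervention spaces (Meunier et al., 2025), and the rate $\varepsilon^{-2}$ for smooth nestings of fixed depth (Syed and Wang, 2023). A decision computed from such an estimate is approximate, and its cost diverges as $\varepsilon\to0$.

Third, useful temperatures are small, and there the problem approaches unregularized planning. Sparse sampling has quasi-polynomial cost in $1/\varepsilon$ (Kearns et al., 2002), and multilevel fixed-point methods have polynomial cost (Beck et al., 2023). An exact method should keep a polynomial dependence on $1/\beta$.

We give one result for each problem.

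**1. Instance-optimal exact decisions.** We determine the rollout cost of each intervention up to a universal constant (Theorem 1). At small temperatures, the worst-case total is $\Theta(K\beta^{-2}/\log K)$.

**2. Exact decisions over an infinite horizon.** We sample the optimal policy of a discounted stochastic world model exactly. The expected cost does not depend on the state space or the intervention space (Theorem 2). To our knowledge, it was not known that this can be done at any finite expected cost.

**3. Polynomial cost at low temperature.** For $K$ interventions, we reduce the cost to a polynomial in $1/\beta$ whose degree is optimal up to a constant factor (Theorem 3).

## 2 Exact Policy Sampling under General Interventions

**Data.** A call to the generator at state $x$ and intervention $a$ returns a fresh pair $(U,X')$. Here $U\in[0,1]$ is the utility of the generated outcome, with mean $\mu(x,a)$, and $X'$ is the next state. The generator may be called at any state it has produced. All spaces are standard Borel, so $a$ may be a joint intervention on any number of interacting units.

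With $K<\infty$ interventions, we take $K\ge2$ and assume that the logging probabilities $\pi_b(a\mid x)$ are known and positive. With general interventions, we only sample from $\pi_b$, and each draw counts as a call. The *cost* of a procedure is its expected number of calls, maximized over its inputs. Arithmetic and auxiliary randomness are free. Throughout, $0<\beta\le1$, $\sigma(z)=1/(1+e^{-z})$, and $C$ is a universal constant that may change between appearances.

**Objective.** For one decision, expected utility minus $\beta\,\mathrm{KL}(\pi\|\pi_b)$ is maximized by
$$\pi^*(a)\propto\pi_b(a)e^{\mu_a/\beta},$$
where we suppress the state. For a sequence of decisions with discount $\gamma\in(0,1)$, define
$$\mathsf SQ(x)=\beta\log\int e^{Q(x,a)/\beta}\,\pi_b(da\mid x),\qquad PV(x,a)=\mathbb E[V(X')\mid x,a].$$
The map $Q\mapsto\mu+\gamma P\mathsf SQ$ is a $\gamma$-contraction in the supremum norm. Let $Q^*$ be its fixed point, and set
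$$V^*=\mathsf SQ^*,\qquad \pi^*(da\mid x)\propto e^{Q^*(x,a)/\beta}\,\pi_b(da\mid x).$$
This policy maximizes the discounted sum of utilities minus KL penalties (Geist et al., 2019).

A sampler is *exact* if, for every generator, it stops almost surely and returns an intervention with law $\pi^*(\cdot\mid x)$. Running it at each visited state gives zero regularized regret when the generator is correct. When the generator is learned, it gives exactly that generator's optimal policy. For one decision, this is the policy analyzed in the regret bounds of Kim et al. (2026).

**Approach.** We use estimates only in places where they affect running time and cannot affect the output law. Step 1 applies this idea to one decision. Step 2 writes value iteration as a series whose terms can be simulated with small, deterministic bounds. Step 3 starts that series from an annealed initial point. Proofs are in Appendix A.

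### Step 1. One Decision

Put $z_a=\log\pi_b(a)+\mu_a/\beta$. For any threshold $v$, a random walk driven by rollouts produces a coin with bias exactly $\sigma(z_a-v)$ (Lemma 4). Flip one such coin for each intervention. Given that exactly one shows heads, its index has law $\pi^*$, whatever $v$ is. This is the rejective sampling identity of Hájek (1964).

It remains to find a threshold at which a single head is likely and every coin is cheap. We do this by successive elimination (Even-Dar et al., 2006) on Gumbel-perturbed scores, a combination used for approximate sampling by Chen and Ghahramani (2016).

> **Algorithm 1: Exact tilting for one decision.**
>
> Let $\bar r$ be the least power of two that is at least $\max(2,1/\beta)$. Repeat the following round with fresh randomness.
>
> 1. Draw independent standard Gumbel variables $G_a$. Mark every intervention active.
> 2. For $r=\bar r,\bar r/2,\dots,1$:
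>    - For each active $a$, let $\hat\mu_a$ be the average of $\lceil32/(\beta^2r)\rceil$ new rollouts. Set $\hat u_a=\log\pi_b(a)+\hat\mu_a/\beta+G_a$.
>    - Let $\hat m$ be the largest active $\hat u_a$, and set $v=\hat m-r$.
>    - Deactivate every $a$ with $\hat u_a<\hat m-3r$. If only one remains active, leave the loop.
> 3. For every $a$, active or not, draw $I_a\sim\mathrm{Bernoulli}(\sigma(z_a-v))$ by Lemma 4.
> 4. If exactly one $I_a$ equals $1$, return that $a$.

**Theorem 1 (Rollouts for one decision).** *Let $N_a$ be the number of rollouts spent on $a$, and let $\ell_a=\log\frac{\pi^*(a)}{1-\pi^*(a)}$.*

*(i) Algorithm 1 is exact. For every generator and every $a$,*
$$\mathbb EN_a\le C\Big(\frac1\beta+\frac1{\beta^2(1+|\ell_a|)}\Big).$$

*(ii) Let $\beta\le1/32$, and let the utilities be Bernoulli with means in $(0,1)$. If $\mu_a$ and $\mu_a-\beta\ell_a$ both lie in $[1/4,3/4]$, then every exact sampler has*
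$$\mathbb EN_a\ge\frac1{600\,\beta^2(1+|\ell_a|)}.$$

The number $\mu_a-\beta\ell_a$ is the mean at which $a$ would be chosen half of the time. Under the condition in (ii), $|\ell_a|\le1/(2\beta)$, so the two bounds have the same order. Thus an exact sampler designed for one particular instance and intervention can improve on Algorithm 1 there by at most a constant factor.

**Corollary 1.1 (Worst-case cost).** *If $\beta\le\min\{1/32,\,1/(4\log K)\}$, the optimal worst-case cost of exact sampling is $\Theta\big(K/(\beta^2\log K)\big)$.*

For the upper bound, at most $2\sqrt K$ interventions have probability above $1/(2\sqrt K)$, and all others have $|\ell_a|\ge\frac12\log K$. For the lower bound, take a uniform logger and all means equal to $1/2$.

### Steps 2–3. Sequential Decisions with a World Model

A *probe of radius $w$* for a function $f$ is a procedure whose output always lies in $[-w,w]$ and has mean equal to $f$ at its input. A probe for $Q^*$ would let us sample $\pi^*$ by rejection. The obvious recursion for such a probe calls itself many times at the next state, and need not terminate.

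Instead, start from a bounded $Q_0$ and set
$$Q_n=\mu+\gamma P\mathsf SQ_{n-1},\qquad E_n=Q_n-Q_{n-1},\qquad \pi_{n,t}\propto\pi_b\,e^{(Q_{n-1}+tE_n)/\beta}.$$
Write $\pi_0\propto\pi_be^{Q_0/\beta}$. Differentiating $\mathsf S(Q_{n-1}+tE_n)$ in $t$ gives
$$\mathsf SQ_n(x)-\mathsf SQ_{n-1}(x)=\int_0^1\!\!\int E_n(x,a)\,\pi_{n,t}(da\mid x)\,dt. \tag{1}$$
Hence $E_{n+1}$ is $\gamma$ times an average of $E_n$. One transition, one draw from $\pi_{n,t}$ and one probe of $E_n$ give a probe of $E_{n+1}$, with the radius multiplied by $\gamma$.

A rejection step consults a probe at a rate proportional to its radius, so deep levels are rarely used. Each level also calls only earlier levels. Together, these two facts make the total cost finite. The construction is related to randomized telescoping (Rhee and Glynn, 2015), but it needs increments that are bounded surely, and (1) supplies them.

> **Algorithm 2: Exact tilting over an infinite horizon.**
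>
> Require a sampler for $\pi_0$ and a probe of radius $w$ for $E_1$. Put $w_n=w\gamma^{n-1}$ and $\lambda_n=2w_n/\beta$.
>
> - **Probe$(n,x,a)$.** If $n=1$, run the given probe. Otherwise generate $X'$ from $(x,a)$, draw $t\sim\mathrm{Unif}[0,1]$, set $A'=$ Act$(n-1,t,X')$, and return $\gamma\cdot$Probe$(n-1,X',A')$.
> - **Test$(n,t,x,a)$.** Repeat a Poisson$(t\lambda_n)$ number of times: compute $y=$ Probe$(n,x,a)$ and flip a coin with bias $(y+w_n)/(2w_n)$. Pass if all coins show heads.
> - **Act$(n,t,x)$.** If $n=0$, draw from $\pi_0(\cdot\mid x)$. Otherwise draw $a=$ Act$(n-1,1,x)$ repeatedly until Test$(n,t,x,a)$ passes, and return $a$.
> - **Output at $x$.** Draw $a\sim\pi_0(\cdot\mid x)$ repeatedly until Test$(n,1,x,a)$ passes for all $n\ge1$, and return $a$.

Each trial in the last line is finite. We draw the total number of coins from Poisson$(\sum_n\lambda_n)$ and assign each coin to level $n$ with probability $(1-\gamma)\gamma^{n-1}$.

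**Theorem 2 (Exact sequential decisions for general interventions).** *Run Algorithm 2 with $Q_0=0$, so that $\pi_0=\pi_b$, $E_1=\mu$ and $w=1$.*

*(i) The sampler is exact, and its cost is at most $2\exp\big(\frac{18}{\beta(1-\gamma)}\big)$.*

*(ii) For every integer $r\ge1$, the $r$-th moment of its number of calls is bounded in terms of $r$, $\beta$ and $\gamma$ alone.*

*(iii) Any cost bound for an exact sampler that holds for all intervention spaces is at least $\exp\big(\frac1{\beta(1-\gamma)}\big)-1$.*

The lower bound comes from the possibility of one rare, excellent intervention. With $K$ interventions, all of them can be inspected, and the exponential dependence on $1/\beta$ can be removed.

To remove it, we choose $Q_0$ by value iteration with a geometrically decreasing temperature. Each increment of this iteration is at most $1+\log K$ times the current temperature. We can therefore represent the rescaled increment as the log-odds of a coin, and recover a probe from that coin. At the final temperature, Algorithm 2 starts with $w=\beta\log(8K)$ in place of $w=1$.

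**Theorem 3 (Exact sequential decisions for $K$ interventions).** *Let $H=\log(e/\beta)/(1-\gamma)$.*

*(i) There is an exact sampler with cost at most $K^{CH}=(e/\beta)^{C\log K/(1-\gamma)}$ on every state space.*

*(ii) If $\gamma\ge1/2$ and $\beta\le(40\log K)^{-2}$, every exact sampler has cost at least $K^{H/3}/3$ on some deterministic generator.*

Up to the constant in the exponent, $K^H$ is the size of a deterministic search tree cut at the depth where the discount reaches $\beta$. Stochastic dynamics, an infinite horizon and zero error together cost only a fixed power of that size.

**Corollary 3.1 (Evaluating and deciding).** *Fix $\beta$ and $\gamma$.*

*(i) $V^*$ has a probe of radius $1/(1-\gamma)$ with the cost bound of Theorem 2(i). With $K$ interventions, it has a probe of radius $5\log(8K)/(1-\gamma)$ and cost $K^{CH}$.*

*(ii) $V^*(x)$ can be estimated within $\varepsilon$, with probability $1-\delta$, using $O(\varepsilon^{-2}\log(1/\delta))$ expected calls. This order is optimal for small $\varepsilon$ and $\delta$.*

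*(iii) With a hard budget of $N$ calls, one can sample within total variation $O(N^{-r})$ of $\pi^*(\cdot\mid x)$, for every fixed $r$.*

Thus an $\varepsilon$-accurate decision needs only $\varepsilon^{-o(1)}$ calls even under a hard budget, while an $\varepsilon$-accurate value needs order $\varepsilon^{-2}$.

## 3 Conclusion

Rollouts determine a generator's regularized optimal decision exactly, at finite expected cost, for one step or infinitely many. Any remaining regret is due to the generator itself or to the estimated logger.

Our constants are large and have not been optimized. The sequential bounds match only up to a constant factor in the exponent. The lower bound in Theorem 1 concerns exact samplers, and approximate ones may spend less on clearly inferior interventions. An instance-dependent version of Theorem 3 remains open.

## A Proofs

### A.1 Setup

Every subroutine call uses fresh randomness. Whether a call is made is decided before it runs, so its contribution to the expected cost is at most its cost times the probability that it is made. A $[0,1]$-valued observation can be turned into a coin with the same mean. We use four known facts.

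**(F1) Poisson coin** (see Beskos et al., 2006). A Poisson$(\lambda)$ number of coins with bias $q$ all show heads with probability $e^{-\lambda(1-q)}$.

**(F2) Exactly one head.** For independent $I_a\sim\mathrm{Bernoulli}(\sigma(z_a-v))$,
$$\mathbb P(\text{only }I_a=1)=\frac{e^{z_a-v}}{\prod_b(1+e^{z_b-v})}.$$
In particular, exactly one head occurs with probability at least $ye^{-y}$, where $y=\sum_ae^{z_a-v}$.

**(F3) Linear factory** (Huber, 2016). Suppose $c>1$ and $\eta>0$ are known, and $cq\le1-\eta$. Then a coin with bias $cq$ can be produced from at most $9.5c/\eta$ expected flips of a coin with bias $q$.

**(F4) Change of measure** (Kaufmann et al., 2016, Lemma 1). Suppose two Bernoulli instances with means in $(0,1)$ differ only at $a$. For any almost surely terminating procedure and any event $\mathcal E$ determined by its output,
$$\mathbb E[N_a]\;\mathrm{kl}(\mu_a,\mu_a')\ge\mathrm{kl}\big(\mathbb P(\mathcal E),\mathbb P'(\mathcal E)\big),$$
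where $\mathrm{kl}$ is the binary relative entropy.

### A.2 Coins and Probes

The first lemma combines the two-coin method of Gonçalves et al. (2017) with the classical gambler's ruin formulas.

**Lemma 4 (Logistic coin).** *Let $\lambda\ge1$ and $b\in\mathbb R$ be known, and let $z=b+\lambda q$. A coin with bias $\sigma(z)$ can be produced from $C\big(\lambda+\lambda^2/(1+|z|)\big)$ expected flips of a coin with bias $q$.*

*Proof.* Put $n=\lceil\lambda\rceil$. To generate one step, propose $+1$ with probability $\sigma((b+\lambda)/n)$, and propose $-1$ otherwise. Always accept $-1$. Accept $+1$ with probability $e^{-(\lambda/n)(1-q)}$, using (F1). Repeat until a proposal is accepted.

The accepted step has odds $e^{z/n}$ of being $+1$. A proposal uses at most one expected flip and is accepted with probability at least $1/e$. Hence a step uses at most $e$ expected flips.

Add independent steps until the sum reaches $\pm n$. The walk ends at $+n$ with probability $\sigma(z)$. Its expected length is $n^2$ if $z=0$. Otherwise, since $\coth u\le1+1/u$ for $u>0$, it is
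$$\frac{n\tanh(|z|/2)}{\tanh(|z|/(2n))}\le n+n^2\min\{1,2/|z|\}.\qquad\square$$

**Lemma 5 (Adding log-odds).** *Let $z=b+f_1+\dots+f_m$ with $b$ known. Suppose $f_j$ has a probe of radius $\omega_j\ge1$ and cost $d_j$. Then a coin with bias $\sigma(z)$ can be produced at cost at most $C\sum_j3^{m-j}\omega_j^2d_j$, uniformly in $b$.*

*Proof.* We induct on $m$, and the case $m=0$ is free. In one trial, average $\lceil4\omega_m^2\rceil$ probes of $f_m$ to get $v$, so that $\mathbb E|v-f_m|\le1/2$. Draw a coin with bias $\sigma(f_m-v)$ by Lemma 4, using $C\omega_m^2$ expected probes. Draw a coin with bias $\sigma(z-f_m+v)$ by the induction hypothesis. If the coins agree, return their value. Otherwise start a new trial.

For every $v$, two heads are $e^z$ times as likely as two tails. So the output has bias $\sigma(z)$. The function $t\mapsto\sigma(-t)$ is convex and decreasing on $[0,\infty)$. The coins therefore agree with probability at least
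$$\mathbb E\,\sigma(-|f_m-v|)\ge\sigma(-1/2)>1/3.$$
The costs satisfy $T_m\le3(T_{m-1}+C\omega_m^2d_m)$, which gives the claim. $\square$

**Lemma 6 (From a coin to its log-odds).** *Suppose $|z|\le1+\log K$, and put $W=\log(8K)$. Then $z$ has a probe of radius $W$ that uses $CK^2$ expected flips of a coin with bias $q=\sigma(z)$.*

*Proof.* Let $\kappa=1-1/(8K)$. Both $q$ and $1-q$ are at most $1-1/(4K)\le\kappa^2$. By (F3), coins with biases $q/\kappa$ and $(1-q)/\kappa$ each need $CK$ expected flips. Moreover,
$$z=\sum_{n\ge1}\frac{\kappa^n}{n}\Big[\Big(\frac q\kappa\Big)^n-\Big(\frac{1-q}\kappa\Big)^n\Big],\qquad\sum_{n\ge1}\frac{\kappa^n}n=W.$$
Draw $N$ with $\mathbb P(N=n)=\kappa^n/(nW)$, so that $\mathbb EN\le8K$. Flip $N$ coins of each kind. Return $W$ times the difference of the two all-heads indicators. $\square$

### A.3 Proof of Theorem 1

Put $\lambda=1/\beta$, $u_a=z_a+G_a$, $u^*=\max_au_a$ and $\Delta_a=u^*-u_a$. Call the maximizer the *leader*. We first analyze a single round.

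**Step 1: Accuracy of the estimates.** The maximum of $u_b$ over $b\ne a$ is a Gumbel variable with location $\log\sum_{b\ne a}e^{z_b}$. Hence
$$u_a-\max_{b\ne a}u_b=\ell_a+L_a,$$
where $L_a$ is standard logistic. It follows that $\mathbb P(\Delta_a\le t)=\sigma(\ell_a+t)\le e^t\pi^*(a)$ for $t\ge0$. Integrating against $2e^{-2t}\,dt$ and summing over $a$ gives
$$\mathbb E\sum_ae^{-2\Delta_a}\le2. \tag{2}$$

For the analysis, draw the estimate $\hat u_{a,r}$ for every intervention $a$ and stage $r$, whether or not it is used. For a power of two $s\le\bar r$, let $\mathcal G_s$ be the event that
$$|\hat u_{a,r}-u_a|\le\frac{\max(r,s)+\Delta_a}4\quad\text{for all }a,r.$$
Condition on the Gumbel variables. By Hoeffding's inequality, the bound for a pair $(a,r)$ with $r=2^is$ fails with probability at most
$$2\exp\big(-4(\max(r,s)+\Delta_a)^2/r\big)\le2\exp\big(-4s2^{|i|}-8\Delta_a\big).$$
Summing over $i$ and $a$, and using (2), we obtain
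$$\mathbb P(\mathcal G_s^c)\le8e^{-4s}. \tag{3}$$

On $\mathcal G_s$, the following hold at every executed stage $r\ge s$:

- **(a)** $|\hat m-u^*|\le r/4$, and the leader stays active.
- **(b)** Every intervention deactivated at this stage has $\Delta_a>2r$.
- **(c)** Every intervention that stays active has $\Delta_a<5r$.

Indeed,
$$u^*-\tfrac r4-\tfrac54\Delta_a\le\hat u_{a,r}\le u^*+\tfrac r4-\tfrac34\Delta_a.$$
This gives (a) by induction over the stages. Comparing the two sides with $\hat m-3r$ gives (b) and (c).

**Step 2: Success probability and exactness.** Let $u^{**}$ be the second largest $u_a$. The loop ends either with one survivor or at $r=1$. In both cases, (a) and (b) show that on $\mathcal G_1$,
$$u^{**}-5/4\le v\le u^*.$$

Put $Z=\sum_ae^{z_a}$ and $Z'=Z-\max_ae^{z_a}$. The variables $e^{-u_a}$ are independent exponentials with rates $e^{z_a}$. Thus $Ze^{-u^*}$ is standard exponential, and memorylessness gives $\mathbb Ee^{-u^{**}}\le1/Z+1/Z'\le2/Z'$. Each of the events
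$$\mathcal G_1,\qquad\{Ze^{-u^*}\ge1/4\},\qquad\{Z'e^{-u^{**}}\le8\}$$
has probability at least $3/4$, so all three hold with probability at least $1/4$. When they do, (F2) shows that the conditional probability of exactly one head is at least
$$\frac{Ze^{-v}}{1+Ze^{-v}}\exp(-Z'e^{-v})\ge\frac{e^{-28}}5.$$

So a round succeeds with probability bounded below by a universal constant. By (F2), the probability that a round returns $a$ is $e^{z_a}$ times a factor that does not depend on $a$. Since rounds are independent, the sampler is exact.

**Step 3: Cost of a round.** Fix $a$. The loop uses at most $C\lambda^2$ rollouts of $a$. Given any outcome of the loop, its coin uses at most $C\lambda^2$ more in expectation. This suffices when $|\ell_a|<40$.

Otherwise, let $s\ge2$ be the largest power of two not exceeding $\min(\bar r,|\ell_a|/20)$. Consider the event
$$\mathcal G_s\cap\{|\ell_a+L_a|\ge10s\}\cap\{|G_a|\le s/2\}.$$
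By (3) and the logistic and Gumbel tails, it fails with probability at most $8e^{-4s}+2e^{-10s}+2e^{-s/2}\le C/s$. Its failure therefore contributes at most $C\lambda^2/s$ to the cost. On the event there are two cases.

*Case 1: $a$ is the leader.* Every other gap is at least $10s$. By (c), the loop ends at a stage $r\ge s$. By (a), $u_a-v\ge3r/4\ge3s/4$.

*Case 2: $a$ is not the leader.* Then $\Delta_a\ge10s$, so by (c) the loop does not sample $a$ after stage $s$. If the loop ends at $r\ge s$, it has one survivor, and (a) and (b) give
$$v-u_a\ge\Delta_a-5r/4\ge3\Delta_a/8\ge3s.$$
If it ends at $r<s$, every intervention active at that stage has gap below $5s$. On $\mathcal G_s$ this gives $\hat m\ge u^*-13s/2$. Hence $v\ge u^*-7s$, and again $v-u_a\ge3s$.

In both cases the loop uses at most $C\lambda^2/s$ rollouts of $a$, and
$$|z_a-v|\ge|u_a-v|-|G_a|\ge s/4.$$
By Lemma 4, the round uses at most
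$$C(\lambda+\lambda^2/s)\le C\big(\lambda+\lambda^2/(1+|\ell_a|)\big)$$
expected rollouts of $a$. The expected number of rounds is bounded by Step 2, which proves (i).

**Step 4: Lower bound.** By symmetry, suppose $\ell_a\le0$. Put $\ell'=|\ell_a|/8+2$ and change only the mean of $a$, to
$$\mu_a'=\mu_a-\beta\ell_a+\beta\ell'.$$
Since $\beta|\ell_a|\le1/2$ and $\beta\le1/32$, we have $\mu_a'\in[1/8,7/8]$. Therefore
$$\mathrm{kl}(\mu_a,\mu_a')\le\frac{(\mu_a-\mu_a')^2}{\mu_a'(1-\mu_a')}\le37\beta^2(1+|\ell_a|)^2.$$
An exact sampler returns $a$ with probability $\sigma(\ell_a)\le1/2$ on the first instance, and with probability $\sigma(\ell')$ on the second. Moreover,
$$\mathrm{kl}\big(\sigma(\ell_a),\sigma(\ell')\big)\ge\ell'/2-\log2\ge(1+|\ell_a|)/16.$$
Now (F4) gives (ii). $\square$

### A.4 Proof of Theorem 2

We analyze Algorithm 2 from a general starting point, which we will also need for Theorem 3.

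**Lemma 7 (Cost of Algorithm 2).** *Suppose $\pi_0$ has a sampler of cost at most $c_0$, and $E_1$ has a probe of radius $w\ge\beta$ and cost at most $d_1$, where $c_0,d_1\ge1$. Put*
$$M=(c_0+d_1)\exp\Big(\frac{18w}{\beta(1-\gamma)}\Big).$$
*Then Algorithm 2 is exact and has cost at most $M$. Also, $V^*-\mathsf SQ_0$ has a probe of radius $w/(1-\gamma)$ and cost at most $M$.*

*Proof.* **Step 1: Exactness.** Suppose that Probe$(n,\cdot)$ is a probe of radius $w_n$ for $E_n$, and that Act$(n-1,1,\cdot)$ has law proportional to $\pi_be^{Q_{n-1}/\beta}$. Both hold for $n=1$. By (F1), Test$(n,t,x,a)$ passes with probability
$$\exp\big(t(E_n(x,a)-w_n)/\beta\big)\ge e^{-\lambda_n}. \tag{4}$$
Thus Act$(n,t,\cdot)$ is a rejection sampler for $\pi_{n,t}$. By (1), Probe$(n+1,\cdot)$ has mean $\gamma P(\mathsf SQ_n-\mathsf SQ_{n-1})=E_{n+1}$. Its radius is $\gamma w_n=w_{n+1}$, which completes the induction.

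Put $y=\sum_n\lambda_n=\lambda_1/(1-\gamma)$. By contraction, $\sum_nE_n=Q^*-Q_0$. Multiplying (4) over $n$, the output routine accepts $a$ with probability
$$\exp\big((Q^*-Q_0)(x,a)/\beta-y/2\big)\ge e^{-y}.$$
Its output therefore has law $\pi^*(\cdot\mid x)$.

**Step 2: Cost.** Define
$$c_n=e^{\lambda_n}(c_{n-1}+\lambda_nd_n),\qquad d_{n+1}=d_n+2c_n.$$
By (4) and induction, $c_n$ bounds the cost of Act$(n,\cdot)$ and $d_n$ bounds the cost of Probe$(n,\cdot)$. The second copy of $c_n\ge1$ pays for the transition.

Let $\epsilon_n=\gamma^{(n-1)/2}$. Then $\lambda_n=\lambda_1\epsilon_n^2$ and $\sum_n\epsilon_n\le2/(1-\gamma)$. Set $\Phi_n=c_{n-1}+\epsilon_nd_n$. Since $\epsilon_{n+1}\le\epsilon_n\le1$ and $\lambda_1\ge2$,
$$\begin{aligned}
\Phi_{n+1}&\le(1+2\epsilon_n)c_n+\epsilon_nd_n\\
&\le(1+2\epsilon_n)\,e^{\lambda_n}(1+\lambda_1\epsilon_n)\,\Phi_n\\
&\le e^{3\lambda_1\epsilon_n}\Phi_n.
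\end{aligned}$$
Hence every $\Phi_n$ is at most $\bar\Phi=(c_0+d_1)e^{6y}$. The output routine costs at most
$$e^y\Big(c_0+\sum_n\lambda_nd_n\Big)\le e^y(1+2y)\bar\Phi\le(c_0+d_1)e^{9y}=M.$$

**Step 3: The value.** Draw $n$ with probability $(1-\gamma)\gamma^{n-1}$, draw $t$ uniformly, and set $A=$ Act$(n,t,x)$. Return
$$\frac{\mathrm{Probe}(n,x,A)}{(1-\gamma)\gamma^{n-1}}.$$
This has radius $w/(1-\gamma)$. By (1), its mean telescopes to $V^*(x)-\mathsf SQ_0(x)$. Its cost is at most
$$(1-\gamma)\sum_n\epsilon_n^2(c_n+d_n)\le4\bar\Phi\le M.\qquad\square$$

**Part (i).** Apply Lemma 7 with $w=c_0=d_1=1$.

**Part (ii).** Consider independent trials that each succeed with probability at least $p$. The number of calls in trial $i$ is independent of the event that trial $i$ is reached. By Minkowski's inequality, repeating until success multiplies the $L^r$ norm of the number of calls by at most
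$$\alpha(p)=\sum_{i\ge0}(1-p)^{i/r}.$$
Making a Poisson$(t\lambda_n)$ number of probes multiplies this norm by at most $b_n=\|\mathrm{Poisson}(\lambda_n)\|_r$. So the $L^r$ norms for Act and Probe are bounded by the sequences
$$c_n=\alpha(e^{-\lambda_n})(c_{n-1}+b_nd_n),\qquad d_{n+1}=d_n+2c_n,\qquad c_0=d_1=1.$$

Here $c_n$ is nondecreasing, so $d_n\le2nc_{n-1}$ and
$$c_n\le\alpha(e^{-\lambda_n})(1+2nb_n)\,c_{n-1}.$$
Both $\alpha(e^{-\lambda_n})-1$ and $b_n$ are $O(\gamma^{n/r})$. Thus $c_n$ is bounded and $d_n=O(n)$. The output routine has $L^r$ norm at most $\alpha(e^{-y})(1+\sum_nb_nd_n)$, which is finite and depends only on $r,\beta,\gamma$.

**Part (iii).** Take $K$ interventions, a uniform logger, a root state, and two absorbing states with utilities $0$ and $1$. In the null generator, every intervention at the root has utility $0$ and leads to the first absorbing state. In alternative $a$, intervention $a$ instead has utility $1$ and leads to the second.

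Put $\xi=\exp\big(\frac1{\beta(1-\gamma)}\big)$. An exact sampler returns $a$ with probability $1/K$ under the null, and $\xi/(\xi+K-1)$ under alternative $a$. The two runs can be coupled to agree until $a$ is queried at the root. So under the null, that query is made with probability at least the difference of these numbers. Summing over $a$, the cost is at least $K\xi/(\xi+K-1)-1$. Let $K\to\infty$. $\square$

### A.5 Proof of Theorem 3

Put $\Lambda=1+\log K$, $W=\log(8K)$ and $\rho=(1+\gamma)/2$.

**Step 1: Annealed value iteration.** For $\tau\ge\beta$, define
$$T_\tau V(x)=\tau\log\sum_a\exp\Big(\frac{\mu(x,a)+\gamma PV(x,a)+\beta\log\pi_b(a\mid x)}\tau\Big).$$
Each $T_\tau$ is a $\gamma$-contraction, and $T_\beta V=\mathsf S(\mu+\gamma PV)$. The derivative $\partial_\tau T_\tau V(x)$ is the entropy of a law on $K$ points, so it lies in $[0,\log K]$.

Let $J=\lceil\log(1/\beta)/\log(1/\rho)\rceil\le2H$, and let $\tau_k=\beta\rho^{k-J}$ for $0\le k\le J$. Then $\tau_0\in[1,2]$ and $\tau_J=\beta$. Set
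$$V_0=0,\qquad V_{k+1}=T_{\tau_k}V_k,\qquad D_k=V_{k+1}-V_k.$$
We claim that
$$\|D_k\|_\infty\le\Lambda\tau_k\qquad(0\le k\le J). \tag{5}$$
Since $T_\beta0\in[0,1]$, we have $\|D_0\|_\infty\le1+\tau_0\log K\le\Lambda\tau_0$. For $k\ge1$, induction gives
$$\|D_k\|_\infty\le\gamma\|D_{k-1}\|_\infty+(\tau_{k-1}-\tau_k)\log K\le(\gamma+1-\rho)\Lambda\tau_{k-1}=\Lambda\tau_k.$$

**Step 2: Probes for the increments.** We construct a probe for $D_k$ of radius $W\tau_k$, with a cost bound $d_k\ge1$. Suppose this has been done for all $j<k$. At state $x$, put
$$z_a=\frac{\beta\log\pi_b(a\mid x)}{\tau_k}+\frac{\mu(x,a)}{\tau_k}+\sum_{j<k}\frac{\gamma PD_j(x,a)-D_j(x)}{\tau_k}.$$
Since $V_k=\sum_{j<k}D_j$, the definition of $D_k$ and (5) give
$$\log\sum_ae^{z_a}=D_k(x)/\tau_k\in[-\Lambda,\Lambda]. \tag{6}$$

The first term of $z_a$ is known. Because $\rho\ge1/2$, the second has a probe of radius $2^k$ and cost $1$. Term $j$ of the sum has a probe of radius $2W2^{k-j}$ and cost at most $1+2d_j$. Apply Lemma 5 to the terms in the displayed order. It produces a coin with bias $\sigma(z_a-\Lambda)$ at cost at most
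$$F_k=CW^2\Big(12^k+\sum_{j<k}12^{k-j}d_j\Big).$$

Add a dummy intervention $0$ with $z_0=0$. Flip these $K+1$ coins repeatedly until exactly one shows heads. By (6), the quantity $y$ in (F2) lies in $[e^{-\Lambda},2]$, so the expected number of rounds is at most $e^3K$.

The winner differs from $0$ with probability $\sigma(D_k(x)/\tau_k)$. Apply Lemma 6 to this coin and multiply the output by $\tau_k$. This is a probe for $D_k$ of radius $W\tau_k$ and cost at most $CK^4F_k$.

We may therefore take
$$\frac{d_k}{12^k}=A\Big(1+\sum_{j<k}\frac{d_j}{12^j}\Big),\qquad A=CK^4W^2.$$
The solution is $d_k=12^kA(1+A)^k\le K^{C(k+1)}$.

**Step 3: Completing the series.** Take $Q_0=\mu+\gamma PV_J$. At $k=J$, the softmax of the $z_a$ is $\pi_0(\cdot\mid x)$. Sample it by (F2), without the dummy intervention. Now $y\in[e^{-2\Lambda},1]$, so this costs at most $CK^3F_J\le K^{CH}$.

Next, $\mathsf SQ_0=V_{J+1}$, and hence $E_1=\gamma PD_J$. This has a probe of radius $w=W\beta$ and cost at most $1+d_J$. Lemma 7 gives an exact sampler for $\pi^*$ with cost at most
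$$K^{CH}(8K)^{18/(1-\gamma)}.$$
Since $H\ge1/(1-\gamma)$, this proves (i).

**Step 4: Lower bound.** We adapt the tree construction of Kearns et al. (2002). Let
$$h=\Big\lfloor\frac{\log(8/\sqrt\beta)}{\log(1/\gamma)}\Big\rfloor.$$
Then $\gamma^h\ge\sqrt\beta/8\ge5\beta\log K$. For $\gamma\ge1/2$ we have $\log(1/\gamma)\le\frac32(1-\gamma)$, which gives $h\ge H/3$.

Consider a deterministic $K$-ary tree of depth $h$, with absorbing leaves and a uniform logger. Under the null, all utilities are zero, and $\pi^*$ is uniform at the root. For each leaf, consider the alternative in which that leaf has utility $1$ at every step.

Let $a$ be the root intervention leading to that leaf. Applying $V^*\ge\max_{a'}Q^*(\cdot,a')-\beta\log K$ along the path gives
$$Q^*(\mathrm{root},a)\ge\frac{\gamma^h-\beta\log K}{1-\gamma}\ge4\beta\log K.$$
The other root interventions have value zero. Hence
$$\pi^*(a\mid\mathrm{root})\ge\frac{K^4}{K^4+K-1}\ge\frac{16}{17}.$$
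By the coupling used for Theorem 2(iii), under the null the leaf is queried with probability at least $16/17-1/2>1/3$. Summing over the $K^h$ leaves proves (ii). $\square$

### A.6 Proof of Corollary 3.1

**Part (i).** For general interventions, $\mathsf SQ_0=0$ and Lemma 7 gives the probe. For $K$ interventions, $\mathsf SQ_0=\sum_{k\le J}D_k$. Add the probes for these increments to the probe from Lemma 7. The cost is at most $K^{CH}$, and the radius is at most
$$W\sum_{k\le J}\tau_k+\frac{W\beta}{1-\gamma}\le\frac{5W}{1-\gamma}.$$

**Part (ii).** Average independent probes and apply Hoeffding's inequality. For the lower bound, use one state at which every intervention has Bernoulli$(q)$ utility. Then $V^*=q/(1-\gamma)$, and each call is a flip of the same coin. An $\varepsilon$-accurate estimate distinguishes $q=1/2$ from $q=1/2+3\varepsilon(1-\gamma)$. By (F4), this requires order $\varepsilon^{-2}\log(1/\delta)$ expected calls.

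**Part (iii).** Run the sampler of Theorem 2. If it would exceed $N$ calls, stop and return a fixed intervention. The total variation error is at most the probability of this event. By Theorem 2(ii) and Markov's inequality, that probability is $O(N^{-r})$. $\square$
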